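\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Lap}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\timeshift}{\mathrm{q}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Optimal Speed of Linear Distributed\\ Iterative Learning Control with Consensus Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a team can learn a trajectory if each agent measures only its error relative to its neighbors and sends no messages. For causal learning functions, consensus feedback is known to leave the eigenvalues of distributed iterative learning control (ILC) unchanged. We determine what feedback achieves without this restriction. The agents are linear with a known model of relative degree one, measurements are noise-free, and all agents use the same linear law. In the worst case over directed graphs with a given norm bound, the least number of trials is $H/(cT)$, up to three trials. Here, $H$ is the entropy of the task at the required accuracy, $T$ is the number of samples per trial, and $c$ is a constant of the graph class. The same holds for undirected graphs, up to a factor of two in accuracy. For tasks spanned by the first $n$ polynomials or harmonics, a trial-invariant law learns $T/n$ times as fast as the best law without feedback, and no law in the class is asymptotically faster. We also derive a Bode-type integral for the learning rate. Finally, the speed-up persists, up to constants, for heterogeneous agents whose relative model errors have bounded memory and gain below one.
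\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
A team of robots that repeats a maneuver has two ways to reduce its errors. Consensus feedback reacts to the neighbors while the maneuver is executed. Iterative learning control (ILC) changes the feedforward input between executions \cite{Arimoto1984,Bristow2006}. Both can work with relative measurements alone, and in practice they are used together. Since every trial is a physical experiment, it matters how the two should be combined to keep the number of trials small.

Distributed ILC goes back to \cite{Ahn2009}, which uses a D-type update. General directed graphs and higher relative degrees were treated in \cite{Yang2012,Meng2012}, and the learning gain was optimized over the Laplacian spectrum in \cite{Yang2014}. In these schemes, information about the reference advances by one edge per trial. Learning is therefore slow for agents that are far from the reference, however simple the trajectory may be.

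Hock and Schoellig \cite{Hock2016,Hock2019} admitted arbitrary causal learning functions and added consensus feedback. They showed that stability is decided by a scalar condition in which the feedback does not appear. In fact, their proof shows that feedback moves no eigenvalue of the iteration. In their quadrotor experiments, however, feedback let the second vehicle follow from the first trial on, and good convergence had to be found by tuning. This leaves open whether feedback can make a team learn faster, by how much, and with which learning function.

We answer these questions for linear laws that are the same for all agents. The laws may be time-varying, of any order, and noncausal in the data of past trials. Throughout, the relative degree is one and there is no noise. The agent model is known, except in the last of the following results.
\begin{itemize}
\item Each \emph{sample} is worth a fixed amount $c$ of learning, which depends only on the class of possible graphs. A task of entropy $H$ needs at least $H/(cT)$ trials of length $T$ (Theorem~\ref{th:lower}). For norm-bounded directed graphs, three more trials suffice. For undirected graphs, this holds up to a factor of two in accuracy (Theorem~\ref{th:upper}).
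\item For an $n$-dimensional task space, the best convergence factor per trial drops from $e^{-c}$ to $e^{-cT/n}$. Under a condition met by polynomial and trigonometric bases, a trial-invariant law attains this value (Theorem~\ref{th:fixed}). For directed graphs, it has the parallel structure of \cite{Hock2016}, with a noncausal learning function.
\item On an infinite horizon, stabilizing time-invariant feedback redistributes the learning rate over frequency. The mean rate equals $c$ minus the instability of the open loop (Theorem~\ref{th:bode}).
\item For the error within the task space, the speed-up persists up to constants under heterogeneous relative model errors of bounded memory and gain below one (Theorem~\ref{th:robust}).
\end{itemize}

Several ingredients come from other work. Task spaces are standard in ILC with basis functions \cite{Wijdeven2010}, and the limited power of causal ILC was pointed out in \cite{Goldsmith2002}. The number $e^{-c}$ is the asymptotic convergence factor of matrix iterations \cite{Driscoll1998}. Consensus on vectors through one scalar projection per step was shown to converge in \cite{Wang2024}. Our law has a similar form, with gains obtained by Shor's space dilation \cite{Shor1985} and with Polyak's momentum \cite{Polyak1964}. Our condition on the task space is the one known from Tyler's estimator and Forster's theorem \cite{Tyler1987,Forster2002}. Theorem~\ref{th:bode} combines the argument behind Bode's integral \cite{Sung1988} with the conformal mapping method of \cite{Khargonekar1985}. We are not aware of an earlier bound on the speed of distributed ILC that holds for all linear feedback, or of a design that attains such a bound.

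Sections~II and~III fix the notation and the problem. Section~IV determines the number of trials, and Section~V constructs the optimal trial-invariant law. Time-invariant feedback and model errors are the subject of Sections~VI and~VII. Section~VIII concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PRELIMINARIES ON GRAPHS AND POLYNOMIALS}
Agent $i\in\{1,\dots,N\}$ observes agent $j\ne i$ with weight $a_{ij}\ge0$ and the reference with weight $b_i\ge0$. The grounded Laplacian $\Lap$ has entries $\Lap_{ij}=-a_{ij}$ and $\Lap_{ii}=b_i+\sum_ja_{ij}$. After scaling all weights by a common factor, we may assume $\Lap_{ii}\le1$. Then
\[
W=I-\Lap
\]
is nonnegative with row sums at most one, and every such matrix comes from a graph. Its spectral radius satisfies $\spr(W)<1$ if and only if the reference is the root of a spanning tree. Unmarked norms are Euclidean or spectral.

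The agents do not know the graph, only a class to which it belongs. Let $\Lambda$ be the closure of the set of all eigenvalues of all $\Lap$ in the class.

\begin{definition}
The \emph{convergence factor} of a compact set $\Lambda\subset\mathbb{C}\setminus\{0\}$ is
\begin{equation}
\chi(\Lambda)=\inf_{m\ge1}\ \inf_{\substack{\deg p\le m\\ p(0)=1}}\ \max_{\lambda\in\Lambda}|p(\lambda)|^{1/m},
\label{eq:chi}
\end{equation}
where $p$ ranges over complex polynomials.
\end{definition}

We consider classes with $0<\chi<1$ and write $c=\ln(1/\chi)$. The following fact is classical, see \cite{Driscoll1998}. If $\psi$ maps the complement of $\Lambda$ in the Riemann sphere conformally onto the unit disc and $\psi(0)=0$, then
\begin{equation}
\chi(\Lambda)=|\psi(\infty)|.
\label{eq:green}
\end{equation}

Two classes are of main interest. Both contain graphs of every size and depend on a number $\rho\in(0,1)$.

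The class $\mathcal{D}_\rho$ consists of all directed graphs with $\|W\|\le\rho$. Directed rings show that $\Lambda$ is the disc $|\lambda-1|\le\rho$. Here,
\begin{equation}
\psi(\lambda)=\frac{\rho\lambda}{\lambda-1+\rho^2},\qquad \chi=\rho.
\label{eq:psi}
\end{equation}

The class $\mathcal{U}_\rho$ consists of the undirected graphs in $\mathcal{D}_\rho$. Undirected rings show that $\Lambda=[1-\rho,1+\rho]$. Here, $\chi$ is given by $\rho=2\chi/(1+\chi^2)$.

For each class and each $m$, there is a real polynomial $p_m$ of degree $m$ with $p_m(0)=1$ and
\begin{equation}
\|p_m(\Lap)\|\le c_0\chi^m
\label{eq:pm}
\end{equation}
on the whole class. For $\mathcal{D}_\rho$, take $p_m=(1-\lambda)^m$ and $c_0=1$. For $\mathcal{U}_\rho$, take the scaled Chebyshev polynomial and $c_0=2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM FORMULATION}
\subsection{Agent Dynamics}
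We use the model of \cite{Hock2016}. The agents are identical, linear, discrete-time, single-input, single-output systems of relative degree one. In trial $k=1,2,\dots$, agent $i$ applies the inputs $u_{i,k}(0),\dots,u_{i,k}(T-1)$. Its tracking errors are $z_{i,k}(t)=y_{i,k}(t)-y_{des}(t)$ for $t=1,\dots,T$, where formation offsets have been subtracted. In lifted form,
\begin{equation}
z_{i,k}=d_i+v_{i,k},\qquad v_{i,k}=\mathrm{P}u_{i,k}.
\label{eq:plant}
\end{equation}
The matrix $\mathrm{P}\in\R^{T\times T}$ is known, lower triangular, and invertible. We call $v_{i,k}$ the \emph{correction}. The unknown vector $d_i$ is the error without control. It contains the reference, the free response, and all repetitive disturbances.

\subsection{Task}
Prior knowledge about the task is described by
\begin{equation}
d_i=\Phi\Sigma x_i,\qquad x_i\in\R^n,\quad n\le T.
\label{eq:task}
\end{equation}
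The matrix $\Phi\in\R^{T\times n}$ has orthonormal columns, and $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$. We call the range of $\Phi$ the \emph{task space}. Basis functions correspond to $n<T$. A smoothness assumption corresponds to $n=T$ with decaying $\sigma_j$. The \emph{entropy} of the task at accuracy $\varepsilon$ is
\begin{equation}
H(\varepsilon)=\sum_{j:\,\sigma_j>\varepsilon}\ln(\sigma_j/\varepsilon).
\end{equation}

\subsection{Error Signals and Control Laws}
Agent $i$ measures only the scalar signal
\[
e_{i,k}(t)=\sum_j a_{ij}\big(z_{j,k}(t)-z_{i,k}(t)\big)-b_iz_{i,k}(t).
\]
Dropping the index $i$ denotes stacking over the agents, so $e_k=-(\Lap\otimes I)z_k$.

\begin{definition}
A \emph{linear law} sets $v_{i,k}(t)$ to a linear function of $e_{i,1},\dots,e_{i,k-1}$ and $e_{i,k}(1),\dots,e_{i,k}(t-1)$. The function may depend on $k$, $t$, the task, and the graph class, but not on the agent or the graph. The law is \emph{feedback-free} if it does not use $e_{i,k}$.
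\end{definition}

Since $\mathrm{P}$ is lower triangular and invertible, it is equivalent to let $u_{i,k}(t-1)$ be a linear function of the same data. Hence, all learning functions and feedback terms of \cite{Hock2016} are covered. The performance of a law in trial $k$ is
\begin{equation}
\varepsilon_k=\sup\ \|z_k\|/\|x\|,
\end{equation}
where the supremum runs over all graphs in the class and all $x\neq0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{THE NUMBER OF TRIALS}
With feedback, information can cross about $T$ edges in one trial. One might therefore expect learning to become $T$ times faster. The first theorem shows that this gain must be shared among all dimensions of the task.

\begin{theorem}\label{th:lower}
For every graph class with convergence factor $\chi$, every linear law, and every $m\le n$,
\begin{equation}
\varepsilon_k^m\ \ge\ \sigma_1\cdots\sigma_m\,\chi^{kT-m}.
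\label{eq:lower}
\end{equation}
In particular, $\varepsilon_k\le\varepsilon$ requires $k\ge H(\varepsilon)/(cT)$, and
\begin{equation}
\liminf_{k\to\infty}\varepsilon_k^{1/k}\ge\chi^{T/n}.
\label{eq:rate}
\end{equation}
Every feedback-free linear law satisfies $\varepsilon_k\ge\sigma_1\chi^{k-1}$.
\end{theorem}

For $n=T$, \eqref{eq:rate} says that feedback cannot improve on the factor $\chi$, whatever the learning function. This extends the conclusion of \cite[Theorem~3]{Hock2016} on the role of feedback from causal learning functions to the optimal rate of all linear laws.

\begin{proof}
Stack the first $k$ trials of agent $i$ into vectors $\mathbf{z}_i,\mathbf{v}_i,\mathbf{e}_i\in\R^{kT}$. The law reads $\mathbf{v}_i=F\mathbf{e}_i$, where $F$ is strictly lower triangular. Let $J=[I\ \cdots\ I]^\top$ repeat a signal $k$ times, and let $K=[0\ \cdots\ 0\ I]$ select the last trial. Then
\[
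(I+\Lap\otimes F)\,\mathbf{z}=(I\otimes J)\,d .
\]
Let $\Phi_m$ contain the first $m$ columns of $\Phi$, let $\Sigma_m=\diag(\sigma_1,\dots,\sigma_m)$, and define
\begin{equation}
E(\lambda)=\Phi_m^\top K(I+\lambda F)^{-1}J\Phi_m .
\label{eq:E}
\end{equation}
This is a matrix polynomial with $E(0)=I$.

Let $\Lap w=\lambda w$ and $\xi\in\mathbb{C}^m$. For $d=w\otimes\Phi_m\Sigma_m\xi$, we obtain $(I\otimes\Phi_m^\top)z_k=w\otimes E(\lambda)\Sigma_m\xi$. A real matrix has the same norm on real and on complex vectors. Thus, by continuity,
\begin{equation}
\|E(\lambda)\Sigma_m\|\le\varepsilon_k\qquad\text{for all }\lambda\in\Lambda .
\label{eq:Ebound}
\end{equation}

Causality gives $\det(I+\lambda F)=1$. By the Schur complement formula,
\[
\det E(\lambda)=\det\begin{bmatrix}I+\lambda F&J\Phi_m\\-\Phi_m^\top K&0\end{bmatrix}.
\]
In a nonzero term of the Leibniz expansion, the last $m$ rows occupy $m$ of the first $kT$ columns. Only $kT-m$ factors can then come from $I+\lambda F$. Hence, $\det E$ has degree at most $kT-m$ and equals one at zero. By \eqref{eq:chi},
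\begin{equation}
\max_{\lambda\in\Lambda}|\det E(\lambda)|\ge\chi^{kT-m}.
\label{eq:det}
\end{equation}
Together with \eqref{eq:Ebound}, this proves \eqref{eq:lower}. Taking $m$ to be the number of $\sigma_j>\varepsilon$ gives the bound on $k$, and $m=n$ gives \eqref{eq:rate}.

For a feedback-free law, $F$ is strictly block lower triangular with $k$ block rows, so $F^k=0$. For $m=1$, the scalar polynomial $E$ then has degree at most $k-1$. The last claim follows from \eqref{eq:chi} and \eqref{eq:Ebound}.
\end{proof}

\begin{remark}
Random gains do not help on $\mathcal{D}_\rho$ or $\mathcal{U}_\rho$. Suppose that the agents draw their matrices $F_i$ independently from one bounded distribution. With $S_i=(I+F_i)^{-1}$,
\[
\mathbf{z}_i=S_iJd_i+(I-S_i)\textstyle\sum_jW_{ij}\mathbf{z}_j .
\]
Replace each agent by a group of $M$ agents with the same $d_i$, and $W$ by $W\otimes(\mathbf{1}\mathbf{1}^\top/M)$. The new graph is in the same class. The group averages satisfy the equation above, with $S_i$ replaced by its group average. As $M\to\infty$, they converge almost surely to the errors of the linear law $F=(\mathbb{E}S_i)^{-1}-I$. By convexity and Fatou's lemma, Theorem~\ref{th:lower} holds for the root-mean-square error.
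\end{remark}

The next theorem shows that the bound is tight.

\begin{theorem}\label{th:upper}
Let the class be $\mathcal{D}_\rho$ with $c_0=1$, or $\mathcal{U}_\rho$ with $c_0=2$. For every task and every $\varepsilon>0$, the least $k$ for which some linear law achieves $\varepsilon_k\le\varepsilon$ satisfies
\begin{equation}
\frac{H(\varepsilon)}{cT}\ \le\ k\ \le\ \frac{H(\varepsilon/c_0)}{cT}+3 .
\end{equation}
\end{theorem}

\begin{proof}
The left inequality is Theorem~\ref{th:lower}. For the right one, run the first trial with $v=0$, so that $e_1=-(\Lap\otimes I)d$. In every later trial $l$,
\begin{equation}
e_l(t)-e_1(t)=-\Lap\,v_l(t).
\label{eq:product}
\end{equation}
Thus, one sample multiplies by $\Lap$ any vector whose $i$th entry is known to agent $i$. Agent $i$ obtains the $i$th entry of the product and can use it at the next sample.

Let $x^{(j)}$ and $e^{(j)}$ in $\R^N$ collect the $j$th entries of the vectors $x_i$ and $\Phi^\top e_{i,1}$. Then $e^{(j)}=-\sigma_j\Lap x^{(j)}$. For each $j$ with $\sigma_j>\varepsilon$, set $m_j=\lceil\ln(c_0\sigma_j/\varepsilon)/c\rceil$ and write $p_{m_j}(\lambda)=1-\lambda h_j(\lambda)$. By Horner's rule and \eqref{eq:product}, the team computes $h_j(\Lap)e^{(j)}$ in $m_j-1$ samples. In total, this takes at most $H(\varepsilon/c_0)/c$ samples.

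In one further trial, the team uses $h_j(\Lap)e^{(j)}$ as the coefficient of the $j$th column of $\Phi$ in its correction. The corresponding coefficient of the error is $\sigma_jp_{m_j}(\Lap)x^{(j)}$. By \eqref{eq:pm}, its norm is at most $\varepsilon\|x^{(j)}\|$. The coefficients with $\sigma_j\le\varepsilon$ satisfy this bound without correction. Hence, $\varepsilon_k\le\varepsilon$ for some $k\le2+\lceil H(\varepsilon/c_0)/(cT)\rceil$.
\end{proof}

For example, a smooth task with $\sigma_j=j^{-s}$ has $H(\varepsilon)\le s\,\varepsilon^{-1/s}$. On $\mathcal{D}_\rho$, it is learned by the fourth trial once $T\ge s\,\varepsilon^{-1/s}/c$. Without feedback, more than $\ln(1/\varepsilon)/c$ trials are needed for every $T$.

The bound also applies to the unweighted \emph{platoon}, in which agent~1 observes the reference and agent $i$ observes agent $i-1$. The experiment in \cite{Hock2016} is a platoon of length two.

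\begin{corollary}\label{cor:platoon}
Let $\Sigma=I$ and $M\ge1$. Suppose that a linear law achieves $\|z_k\|\le\|x\|/4$ on the platoon of length $N$, and $\|z_k\|\le M\|x\|$ on platoons of every length. Then
\[
k\ge\frac{nN}{T\log_2(4M)} .
\]
Conversely, some linear law with $M=1$ has zero error on the platoon of length $N$ in trial $k=2+\lceil n(N-1)/T\rceil$.
\end{corollary}

\begin{proof}
Take $m=n$ in \eqref{eq:E}. On a platoon, the map $x\mapsto(I\otimes\Phi^\top)z_k$ is a leading section of the block lower-triangular Toeplitz operator $\mathcal{T}$ with symbol $E(1-s)$. Therefore, $\|\mathcal{T}\|\le M$.

Let $\rho^N=1/(4M)$, $|s|\le\rho$, and $y=(\xi,s\xi,s^2\xi,\dots)$. Then $\mathcal{T}^\top y$ is the same sequence with $\xi$ replaced by $E(1-s)^\top\xi$. Split $y$ into its first $N$ blocks and the rest. Since $\mathcal{T}^\top$ is block upper triangular, it maps the first part to a vector of norm at most $\|y\|/4$. The rest has norm at most $\rho^N\|y\|$. Hence, $\|E(1-s)\|\le1/4+M\rho^N=1/2$. Now \eqref{eq:det}, applied to the disc of radius $\rho$, gives $2^{-n}\ge\rho^{kT}$, which is the first claim.

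For the converse, use $p(\lambda)=(1-\lambda)^N$ for every coefficient in the proof of Theorem~\ref{th:upper}.
\end{proof}

\begin{remark}
The lower bounds need the law to be independent of the agent's place in the graph. If the members of a platoon know their positions, agent $i$ can pass on coefficient $j$ at sample $i+j$, and $n+N$ samples replace $nN$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{OPTIMAL COMBINATION OF LEARNING AND FEEDBACK}
The law of Theorem~\ref{th:upper} spends its intermediate trials on computation and does not attempt the task in them. We now attain the rate \eqref{eq:rate} with a law that is the same in every trial and always applies its current estimate.

\subsection{Gains}
Let $\varphi_t^\top$ be the $t$th row of $\Phi$. For a subspace $U\subseteq\R^n$, let $s(U)$ be the number of samples $t$ for which $\varphi_t$ is not orthogonal to $U$. These are the samples at which some signal in $\Phi U$ is nonzero. Define
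\begin{equation}
\kappa=\min_{U\ne\{0\}}\frac{s(U)}{\dim U}\ \le\ \frac Tn .
\label{eq:kappa}
\end{equation}

\begin{definition}
The task space is \emph{well spread} if $s(\R^n)=T$ and $s(U)/\dim U>T/n$ for all proper subspaces $U\ne\{0\}$.
\end{definition}

This holds whenever $n<T$ and no nonzero signal of the task space vanishes at $n$ samples. Indeed, $\Phi U$ contains a nonzero signal with at least $T-s(U)+\dim U-1$ zeros. Thus $s(U)\ge T-n+\dim U$, which exceeds $(T/n)\dim U$ for proper $U$. Examples are the polynomials of degree below $n$, the trigonometric polynomials with period $T$ and degree $(n-1)/2$, and almost all subspaces.

Given a positive definite $Q_0\in\R^{n\times n}$, define for $t=1,\dots,T$
\begin{equation}
\begin{aligned}
g_t&=\frac{Q_{t-1}\varphi_t}{\varphi_t^\top Q_{t-1}\varphi_t},\\
Q_t&=Q_{t-1}-(1-\chi^2)\,g_t\varphi_t^\top Q_{t-1},
\end{aligned}
\label{eq:Q}
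\end{equation}
with $g_t=0$ if $\varphi_t=0$. Each step shrinks an ellipsoid in one direction. We need a starting ellipsoid that has shrunk in all directions after one trial.

\begin{lemma}\label{lem:Q}
For every $\eta>\chi^\kappa$, there is $Q_0\succ0$ with $Q_T\preceq\eta^2Q_0$. If the task space is well spread, there is $Q_0\succ0$ with $Q_T=\eta^2Q_0$ for $\eta=\chi^{T/n}$.
\end{lemma}

\begin{proof}
Let $Q_{t-1}\succeq0$ and $Q_{t-1}\varphi_t\neq0$. Then \eqref{eq:Q} reads
\[
Q_t=Q_{t-1}^{1/2}\big(I-(1-\chi^2)ww^\top\big)Q_{t-1}^{1/2},
\]
where $w$ is a unit vector in the range of $Q_{t-1}$. Hence,
\begin{equation}
\chi^2Q_{t-1}\preceq Q_t\preceq Q_{t-1},
\label{eq:sandwich}
\end{equation}
and the determinant on that range is multiplied by $\chi^2$.

For $a>0$, consider the map $Q_0\mapsto(Q_T+aI)/\tr(Q_T+aI)$. It is continuous on the compact convex set
\[
\{Q_0:\ \tr Q_0=1,\ Q_0\succeq aI/(1+na)\}.
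\]
Since $\tr Q_T\le1$, it maps this set into itself. Brouwer's theorem gives $Q_0\succ0$ and $\nu_a\le1+na$ with
\begin{equation}
Q_T+aI=\nu_aQ_0 .
\label{eq:fixed}
\end{equation}
Taking determinants yields $\nu_a^n\ge\chi^{2s(\R^n)}$.

Let $a\to0$ along a sequence on which $\nu_a\to\nu$ and $Q_t\to\bar Q_t$ for all $t$. Then $\bar Q_T=\nu\bar Q_0$ and $\tr\bar Q_0=1$. By \eqref{eq:sandwich}, all $\bar Q_t$ have the same range $U\ne\{0\}$.

If $\varphi_t$ is not orthogonal to $U$, the denominator in \eqref{eq:Q} has a positive limit. Then \eqref{eq:Q} holds for the limits, and step $t$ multiplies the determinant on $U$ by $\chi^2$. By \eqref{eq:sandwich}, the other steps do not increase this determinant. Therefore,
\begin{equation}
\nu^{\dim U}\le\chi^{2s(U)} .
\label{eq:nu}
\end{equation}
It follows that $\nu\le\chi^{2\kappa}$. If $\eta>\chi^\kappa$, then $\nu_a\le\eta^2$ for some $a$, and \eqref{eq:fixed} proves the first claim.

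If the task space is well spread, then $\nu\ge\chi^{2T/n}$. This contradicts \eqref{eq:nu} unless $U=\R^n$. Thus $\bar Q_0\succ0$, the limits satisfy \eqref{eq:Q}, and $\nu=\chi^{2T/n}$.
\end{proof}

\subsection{The Law}
Agent $i$ stores a coefficient vector $\theta_i\in\R^n$ and a momentum vector $\pi_i\in\R^n$. Both start at zero and are carried over from trial to trial. At sample $t$, the correction is $v_i(t)=\varphi_t^\top\theta_i$. After measuring $e_i(t)$, the agent updates
\begin{equation}
\begin{aligned}
f_i&=\alpha\,e_i(t)+\beta\,\varphi_t^\top\pi_i,\\
\theta_i&\leftarrow\theta_i+g_tf_i,\\
\pi_i&\leftarrow\pi_i+g_t(f_i-\varphi_t^\top\pi_i).
\end{aligned}
\label{eq:law}
\end{equation}
For $\mathcal{U}_\rho$, we take $(\alpha,\beta)=(1+\chi^2,\chi^2)$. For $\mathcal{D}_\rho$, we take $(\alpha,\beta)=(1,0)$ and omit $\pi_i$. In this case, \eqref{eq:law} is first-order ILC in parallel with feedback,
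\begin{equation}
\begin{aligned}
u_{i,k}&=u^{\mathrm{ILC}}_{i,k}+\mathrm{C}e_{i,k},\\
u^{\mathrm{ILC}}_{i,k+1}&=u^{\mathrm{ILC}}_{i,k}+\mathrm{L}e_{i,k}.
\end{aligned}
\label{eq:parallel}
\end{equation}
The matrix $\mathrm{PL}$ has entries $\varphi_t^\top g_s$, and $\mathrm{PC}$ is its strictly lower-triangular part.

Let $\xi_i=\theta_i+\Sigma x_i$ be the coefficient error. For a stack of vectors in $\mathbb{C}^n$, write $\|\xi\|_t^2=\sum_i\xi_i^*Q_t^{-1}\xi_i$.

\begin{theorem}\label{th:fixed}
Let the class be $\mathcal{D}_\rho$ or $\mathcal{U}_\rho$, and take $Q_0$ and $\eta<1$ from Lemma~\ref{lem:Q}. The law \eqref{eq:law} has the following properties.
\begin{enumerate}
\item[(i)] Its trial-to-trial matrix has spectral radius at most $\eta$ for every graph in the class. For the directed design, this holds for every graph with $\spr(W)\le\rho$.
\item[(ii)] On $\mathcal{D}_\rho$, every trial multiplies $\|\xi\|_0$ by at most $\eta$.
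\item[(iii)] $\limsup_k\varepsilon_k^{1/k}\le\eta$.
\end{enumerate}
For a well-spread task space and $\eta=\chi^{T/n}$, it follows that
\[
\lim_{k\to\infty}\varepsilon_k^{1/k}=\chi^{T/n},
\]
which is optimal among all linear laws.
\end{theorem}

Both feedback and noncausal learning are needed. Without feedback, the factor is at least $\chi$ by Theorem~\ref{th:lower}. With a causal learning function in \eqref{eq:parallel}, the eigenvalues are $1-\lambda l_0p_1$ for every feedback, where $l_0$ and $p_1$ are the leading coefficients of the learning function and the plant \cite{Hock2016}. Their largest modulus on $\Lambda$ is again at least $\chi$.

\begin{proof}
Let $\Pi_t=g_t\varphi_t^\top$. Since $z_i(t)=\varphi_t^\top\xi_i$, the update \eqref{eq:law} multiplies the state by
\begin{equation}
B_t(A)=I\otimes(I-\Pi_t)+A\otimes\Pi_t .
\end{equation}
In the directed design, the state is $\xi$ and $A=W$. In the undirected design, the state is $(\xi,\pi)$ and
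\[
A=\begin{bmatrix}I-\alpha\Lap&\beta I\\-\alpha\Lap&\beta I\end{bmatrix}.
\]
The trial-to-trial matrix is $B(A)=B_T(A)\cdots B_1(A)$.

We first show that, for every complex square matrix $A$,
\begin{equation}
\|A\|\le\chi\quad\Longrightarrow\quad\|B(A)y\|_0\le\eta\|y\|_0 .
\label{eq:lift}
\end{equation}
Steps with $\varphi_t=0$ change nothing. Otherwise, $\Pi_t$ is an orthogonal projector for the inner product given by $Q_{t-1}^{-1}$. The Sherman--Morrison formula turns \eqref{eq:Q} into
\begin{equation}
Q_t^{-1}=Q_{t-1}^{-1}+(\chi^{-2}-1)\frac{\varphi_t\varphi_t^\top}{\varphi_t^\top Q_{t-1}\varphi_t}.
\label{eq:Qinv}
\end{equation}
Write $y'=(I\otimes\Pi_t)y$ and $y''=y-y'$. Then \eqref{eq:Qinv} states that
\[
\|y\|_t^2=\|y''\|_{t-1}^2+\chi^{-2}\|y'\|_{t-1}^2 .
\]
The matrix $B_t(A)$ keeps $y''$ and replaces $y'$ by $(A\otimes I)y'$. The latter has norm at most $\chi\|y'\|_{t-1}$. Hence, $\|B_t(A)y\|_t\le\|y\|_{t-1}$. Chaining these bounds and using $Q_T\preceq\eta^2Q_0$ gives
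\[
\|B(A)y\|_0\le\eta\|B(A)y\|_T\le\eta\|y\|_0 .
\]
This proves \eqref{eq:lift}, and (ii) is the case $A=W$.

For (i), bring $A$ to triangular form. Then $B(A)$ becomes block triangular with diagonal blocks $B(s)$, where $s$ runs over the eigenvalues of $A$. By \eqref{eq:lift} for scalars, it suffices to show $\spr(A)\le\chi$. In the directed design, this is the assumption. In the undirected design, the eigenvalues solve
\[
s^2-(1+\chi^2)(1-\lambda)s+\chi^2=0 .
\]
The middle coefficient is real with modulus at most $(1+\chi^2)\rho=2\chi$. Both roots therefore have modulus $\chi$.

For (iii), note that $z_k$ is a linear function of the state at the start of trial $k$. Its norm is bounded uniformly over the class, since $\|\Lap\|\le2$. On $\mathcal{D}_\rho$, the claim now follows from (ii). On $\mathcal{U}_\rho$, an orthogonal diagonalization of $\Lap$ splits $B(A)$ into blocks of size $2n$. They depend continuously on $\lambda\in[1-\rho,1+\rho]$ and have spectral radius at most $\eta$. For $\eta'>\eta$, their resolvents are thus uniformly bounded on the circle of radius $\eta'$. By Cauchy's formula, their $k$th powers are $O(\eta'^k)$ uniformly in $\lambda$.

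The final statement follows from (iii) and \eqref{eq:rate}.
\end{proof}

\begin{remark}
A part of $d_i$ outside the task space adds a trial-invariant forcing term to the iteration. By (i), the inputs still converge. The limiting error is linear in this part.
\end{remark}

\subsection{Explicit Design for Harmonics}
Let the task space consist of the trigonometric polynomials with period $T$ and degree $(n-1)/2$, where $n<T$ is odd. Extend $\varphi_t$ periodically. Then $\varphi_{t+1}=O\varphi_t$ for an orthogonal matrix $O$. With $\mu=\chi^{-2/n}$, set
\[
Q_t^{-1}=\sum_{s=-\infty}^{t}\mu^s\varphi_s\varphi_s^\top .
\]
Since $Q_t^{-1}=\mu\,OQ_{t-1}^{-1}O^\top$, each step multiplies $\det Q_t^{-1}$ by $\mu^n=\chi^{-2}$. The matrix determinant lemma gives $\mu^t\varphi_t^\top Q_{t-1}\varphi_t=\chi^{-2}-1$, which is \eqref{eq:Qinv}. Periodicity gives $Q_T=\chi^{2T/n}Q_0$. Hence, these matrices are as required in Lemma~\ref{lem:Q}.

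Moreover, $g_{t+1}=Og_t$, so $\varphi_t^\top g_s$ depends only on $t-s$. For a time-invariant plant, the feedback in \eqref{eq:parallel} is therefore time-invariant, as in \cite{Hock2016}. Finally, $\sum_{s=1}^T\varphi_s\varphi_s^\top=I$ bounds the condition number of $Q_0$ by $\mu^T=\eta^{-2}$. By Theorem~\ref{th:fixed}(ii),
\[
\|d+(I\otimes\mathrm{P})u_k^{\mathrm{ILC}}\|\le\rho^{(k-2)T/n}\|d\|\qquad\text{on }\mathcal{D}_\rho .
\]
For $T=1000$, $n=21$, and $\rho=0.99$, the factor per trial is about $0.62$. A hundredfold reduction of the feedforward error takes at most 11 updates. Every feedback-free linear law needs at least 459.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{TIME-INVARIANT FEEDBACK}
ILC is often designed frequency by frequency on an infinite horizon. In this setting, the limit of Theorem~\ref{th:lower} becomes an identity. Let $\Lambda$ belong to $\mathcal{D}_\rho$ or $\mathcal{U}_\rho$, and let $X=PC$ be the loop transfer function in the delay variable $w=\timeshift^{-1}$. We assume that $X$ is meromorphic near $|w|\le1$, that $X(0)=0$, and that the loop is stable on the whole class:
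\begin{equation}
1+\lambda X(w)\ne0\qquad\text{for }|w|\le1,\ \lambda\in\Lambda .
\label{eq:stab}
\end{equation}

Consider the update $u^{\mathrm{ILC}}_{k+1}=\sum_{l\le k}L_{k,l}(\timeshift)e_l$ with arbitrary, possibly noncausal filters. At frequency $\omega$ and eigenvalue $\lambda$, the signal $e_k$ is $-\zeta$ times the feedforward error $d+Pu_k^{\mathrm{ILC}}$, where
\[
\zeta=\frac{\lambda}{1+\lambda X(e^{-\mathrm{i}\omega})}.
\]
By induction, $k$ updates multiply the feedforward error by a polynomial $p(\zeta)$ of degree at most $k$ with $p(0)=1$. At any $\omega\in(0,\pi)$ where $P$ is finite and nonzero, each such polynomial can be produced, one linear factor per update. Let $\Lambda_\omega$ be the image of $\Lambda$ under $\lambda\mapsto\zeta$. The best learning rate at this frequency is then
\[
R(\omega)=-\ln\chi(\Lambda_\omega).
\]
Without feedback, $R(\omega)=c$.

\begin{theorem}\label{th:bode}
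Under \eqref{eq:stab}, let $w_j$ be the poles of $X$ in $|w|<1$, counted with multiplicity. Then
\begin{equation}
\frac1{2\pi}\int_{-\pi}^{\pi}R(\omega)\,d\omega=c-\sum_j\ln\frac1{|w_j|}.
\label{eq:bode}
\end{equation}
Conversely, every positive even trigonometric polynomial with mean $c$ is the rate $R$ of a real, stable loop $X$ that satisfies $X(0)=0$ and \eqref{eq:stab}.
\end{theorem}

The numbers $1/w_j$ are the unstable open-loop poles. Thus, stabilization and learning draw on the same amount $c$. Since $R>0$, \eqref{eq:bode} contains a consensusability condition of the type found in \cite{You2011}.

\begin{proof}
Normalize $\psi$ in \eqref{eq:green} by $\psi(\infty)=\chi$. The M\"obius map $\lambda\mapsto\zeta$ fixes $0$ and sends $-1/X$ to $\infty$. Hence, \eqref{eq:green} gives $\chi(\Lambda_\omega)=|f(e^{-\mathrm{i}\omega})|$, where
\[
f(w)=\psi\big(-1/X(w)\big).
\]
By \eqref{eq:stab}, $f$ is holomorphic near $|w|\le1$. It satisfies $f(0)=\chi$, and its zeros are the poles of $X$. Jensen's formula yields \eqref{eq:bode}.

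Conversely, let $c+2\sum_{j\ge1}r_j\cos j\omega$ be the desired rate. Set
\[
f(w)=\exp\Big(-c-2\sum_{j\ge1}r_jw^j\Big),\qquad X=-\frac1{\psi^{-1}\circ f}.
\]
By the maximum principle, $0<|f|<1$ on $|w|\le1$. So $X$ is holomorphic there and satisfies \eqref{eq:stab}. From $f(0)=\chi$, we get $X(0)=0$. Since $\Lambda$ is symmetric about the real axis, $\psi$ commutes with conjugation, and $X$ has real coefficients. Its rate is $-\ln|f|$, as required.
\end{proof}

\begin{remark}
On $\mathcal{D}_\rho$, \eqref{eq:psi} gives $R=c+\ln|1+(1-\rho^2)X|$, and \eqref{eq:bode} reduces to Bode's integral for the loop $(1-\rho^2)X$. Take the usual integrating consensus loop $X=\alpha w/(1-w)$ with $0<\alpha\le1$. On the unit circle, $\operatorname{Re}X=-\alpha/2$. It follows that $R(\omega)<c$ whenever $4\sin^2(\omega/2)>\alpha(1-\rho^2)$. For $\rho$ near one, this feedback lowers the best learning rate at all but the lowest frequencies.
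\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{UNCERTAIN AGENTS}
We finally show that the speed-up does not depend on an exact model. Replace \eqref{eq:plant} by
\begin{equation}
z_{i,k}=d_i+(I+\Delta_i)v_{i,k},\qquad v_{i,k}=\mathrm{P}u_{i,k},
\label{eq:uncertain}
\end{equation}
with arbitrary $d_i\in\R^T$. Each $\Delta_i$ is an unknown, causal, time-invariant filter with at most $\ell\le T$ taps and $H_\infty$ norm at most $\delta<1$. The graph is any directed graph with $\|\Lap^{-1}\|_\infty\le\tau$. This means that a random walk with transition matrix $W$ reaches the reference in at most $\tau$ expected steps from every agent. For a platoon, $\tau=N$. The aim is to remove the part of the error that lies in the task space.

\begin{theorem}\label{th:robust}
Let $m=\lceil8\tau/(1-\delta)^2\rceil$. There is a linear law, depending only on $\mathrm{P}$, $\Phi$, $\ell$, $\delta$, and $\tau$, that works in rounds of
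\[
1+\big\lceil nm/\lfloor T/\ell\rfloor\big\rceil
\]
trials and has the following property. For all agents and graphs as above, $\max_i\|\Phi^\top z_i\|$ is multiplied by at most $1-(1-\delta)^2/4$ from the first trial of one round to the first trial of the next.
\end{theorem}

For fixed $\delta$ and $\ell$, a reduction by a factor $\varepsilon\le1/2$ thus takes $O\big((1+n\tau/T)\ln(1/\varepsilon)\big)$ trials, for any team size.

\begin{proof}
In the first trial of a round, agent $i$ applies $v_i=\Phi\theta_i$. Let $\xi_i=\Phi^\top z_i$. From this trial, the agents know their respective blocks of $(\Lap\otimes I)\xi$.

Let $\gamma_i\in[1-\delta,1+\delta]$ be the static gain of $I+\Delta_i$, and let $\Gamma=\diag(\gamma_i)$. Suppose that, in a later trial, each agent adds a constant to $\Phi\theta_i$ for $\ell$ consecutive samples. At the last of these samples, $e$ differs from its value in the first trial by exactly $-\Lap\Gamma$ times the vector of constants. So each trial provides $\lfloor T/\ell\rfloor$ successive products with $\Lap\Gamma$.

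The team uses $nm$ products to run $m$ steps of
\[
a\leftarrow a-\tfrac12(\Lap\otimes I)\xi-\tfrac12(\Lap\Gamma\otimes I)a ,
\]
starting from $a=0$. The vector $y=\xi+(\Gamma\otimes I)a$ starts at $\xi$. Each step multiplies it by $\tilde W\otimes I$, where $\tilde W=I-\Gamma\Lap/2$.

The matrix $\tilde W$ is nonnegative with row sums at most one, so $\tilde W^j\mathbf{1}$ is entrywise nonincreasing in $j$. Also, $(I-\tilde W)^{-1}=2\Lap^{-1}\Gamma^{-1}$ is nonnegative. Therefore,
\[
m\tilde W^m\mathbf{1}\le\sum_{j<m}\tilde W^j\mathbf{1}\le2\Lap^{-1}\Gamma^{-1}\mathbf{1}\le\frac{2\tau}{1-\delta}\mathbf{1}.
\]
With $b=\max_i\|\xi_i\|$, this gives $\|y_i\|\le(1-\delta)b/4$ after $m$ steps.

Each agent now adds $(1-\delta)a_i$ to $\theta_i$. Let $h_i=(1-\delta)/\gamma_i$, which lies in $[(1-\delta)/2,1]$. The new value of $\xi_i$ is
\[
\xi_i+h_i(I+\Phi^\top\Delta_i\Phi)(y_i-\xi_i).
\]
Since $\|\Phi^\top\Delta_i\Phi\|\le\delta$, its norm is at most
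\begin{align*}
\big(1-h_i(1-\delta)\big)b+2h_i\|y_i\|&\le\big(1-h_i(1-\delta)/2\big)b\\
&\le\big(1-(1-\delta)^2/4\big)b. \qedhere
\end{align*}
\end{proof}

\begin{remark}
For $\tau\ge2$ and $\varepsilon\le1/2$, no linear law improves the order of the term $(n\tau/T)\ln(1/\varepsilon)$, even if all $\Delta_i=0$. Directed rings with weight $\rho=1-1/\tau$ are admissible, and their Fourier eigenvectors have entries of equal modulus. Treating real and imaginary parts separately, a reduction by $\varepsilon$ in trial $k$ forces $\|E(\lambda)\|\le\sqrt2\,\varepsilon$ on $|\lambda-1|=\rho$. The maximum principle and \eqref{eq:det} then give $\rho^{kT/n}\le\sqrt2\,\varepsilon$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS}
We determined how much consensus feedback can accelerate distributed ILC when all agents use the same linear law. In the worst case over a graph class, a trial of $T$ samples provides at most the amount $cT$ of learning. Without feedback, no dimension of the task can receive more than $c$ of it. Feedback cannot increase the total, but it can concentrate the total on the task. For a well-spread task space of dimension $n$ and the two graph classes considered, the gain is exactly $T/n$. On directed graphs, it is attained by a fixed noncausal learning function whose loop gain, restricted to its strictly causal part, also serves as the feedback.

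The results assume noise-free measurements. The designs invert the nominal model, which can require large inputs for non-minimum-phase agents. They also use relative degree one, whereas Theorem~\ref{th:lower} remains valid for longer delays, which only restrict the feedback further. The optimal trade-off between learning speed and noise amplification remains open, as does the exact rate under model errors.

\end{document}
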